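\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\K}{\mathcal K}
\newcommand{\I}{\mathcal I}
\newcommand{\T}{\mathcal T}
\newcommand{\bd}{\beta_{\rm d}}
\newcommand{\ba}{\beta_{\rm a}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Prob}{{\rm Prob}}

\title{Asymptotic normality and efficiency of the empirical Bayes method\\ with non-Gaussian Markov random field priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the maximum marginal likelihood estimate (MMLE) of the noise and prior hyperparameters in linear inverse problems whose number of unknowns is comparable to, or larger than, the number $N$ of data. Sato and Fukahata proved its consistency for quadratic cost functions. We treat the costs $\|d-Ha\|_q^q$ and $\|La\|_p^p$ for general matrices $H$ and $L$. The prior may thus be a non-Gaussian Markov random field on any graph, and the marginal likelihood has no closed form. First, for $1<p,q\le2$, we prove local asymptotic normality without assumptions of mixing, stationarity, conditioning or random design. Second, under the spectral condition that underlies the Gaussian result, we prove that the global maximizer is $\sqrt N$-consistent for all $p,q\ge1$, which includes total variation priors. Consequently, for $1<p,q\le2$, the MMLE is asymptotically normal and efficient, and its doubled log likelihood ratio and Kullback--Leibler loss both have $\chi^2_2$ limits. The results extend to any fixed number of hyperparameters.
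\end{abstract}

\noindent\emph{Keywords:} Empirical Bayes method, efficiency, Markov random field, local asymptotic normality.

\section{Introduction}

A regularized inversion depends on the weights given to the data misfit and to the penalty. The empirical Bayes method regards these weights as hyperparameters and selects them by maximizing the marginal likelihood \cite{Akaike}. When the number $M$ of model parameters grows in proportion to the number $N$ of data, this likelihood is a high-dimensional integral evaluated at a single dependent observation, and the classical theory does not apply. Sato and Fukahata \cite[Theorem 3.2]{SF} proved that the maximum marginal likelihood estimate (MMLE) is consistent in this regime for the linear model with two quadratic cost functions. Their results for other costs require further hypotheses, such as a concave log marginal likelihood, known prior hyperparameters, or an asymptotically Gaussian predictive distribution.

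For quadratic costs, the theory of variance components provides more. Jiang proved asymptotic normality for roots of the restricted likelihood equations \cite{J96} and for the global maximizer in balanced designs \cite{J97}, and Dicker and Erdogdu \cite{DE} gave finite-sample bounds. These works rely on the explicit Gaussian likelihood. For non-Gaussian priors with independent coordinates and Gaussian noise, consistency is proved in \cite{MSS,FGSW}. Lee and Deb \cite{LD} obtain efficiency of a variational approximation for random designs with $M=o(N^{2/3})$, and they point out that normality and efficiency of the exact MMLE are known only in simple settings. For partially observed Gibbs fields on a lattice, Comets and Gidas \cite{CG} proved consistency.

Many priors used in inversion are both non-Gaussian and dependent. A standard example is the generalized Gaussian Markov random field \cite{BS}, whose cost is $\sum|a_u-a_v|^p$ over the edges of a graph. Algorithms for its MMLE are well developed \cite{SBS,VDPD}, but we know of no convergence rate or limit law. A limit law does not follow from that of the complete data, since local asymptotic normality survives a loss of information only under additional conditions \cite{LY}.

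In this paper we replace the two quadratic costs of \cite{SF} by powers $q$ and $p$ of general linear forms. We prove $\sqrt N$-consistency of the global MMLE for all $p,q\ge1$ (Theorem \ref{th:rate}), and asymptotic normality and efficiency for $1<p,q\le2$ (Theorem \ref{th:main}). The design condition is the one used in the Gaussian case $p=q=2$. The main step is a central limit theorem under the posterior that holds for every design (Lemma \ref{le:clt}).

\section{Setting and preliminary relations}

This section specifies the model and rewrites it as a mixture of Gaussian models. All matrices may depend on $N$, whereas the exponents and the true hyperparameter vector $\beta_0$ are fixed. The letters $c,C$ denote positive constants independent of $N$. We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, $\|\cdot\|_p$ for the $\ell^p$ norm, $\|\cdot\|$ for the operator norm, and $\dagger$ for the generalized inverse. Probabilities refer to $\beta_0$ unless indicated.

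\subsection{Linear models with power costs}

Let $d\in\R^N$ be the data and $a\in\R^M$ the model parameters. For $H\in\R^{N\times M}$, $L\in\R^{J\times M}$ and $p,q\ge1$, the model is
\begin{equation}\label{eq:model}
\begin{aligned}
P(d|a;\bd)&\propto e^{-\bd U},& U&=\tfrac1q\|d-Ha\|_q^q,\\
P(a;\ba)&\propto e^{-\ba V},& V&=\tfrac1p\|La\|_p^p .
\end{aligned}
\end{equation}
The rows of $L$ are nonzero, and they may be linearly dependent. A known weighting of the data is absorbed into $d$ and $H$. The prior is flat along $\ker L$, and we assume well-posedness: $\ker H\cap\ker L=\{0\}$. Put $M'={\rm rk}\,L$ and $N'=N+M'-M$. The marginal likelihood of $\beta=(\bd,\ba)$ is
\begin{equation}\label{eq:ml}
P(d;\beta)={\rm const}\cdot\bd^{N/q}\ba^{M'/p}\int e^{-\bd U-\ba V}\,da ,
\end{equation}
and an MMLE $\hat\beta$ is any maximizer over $(0,\infty)^2$.

The data are $d=Ha+e$, where $e\in\R^N$ and $b=La\in{\rm ran}\,L$ are independent and have the densities given by (\ref{eq:model}). The component of $a$ in $\ker L$ is arbitrary. Let $Z$ be an $N'\times N$ matrix with kernel $H\ker L$. With a suitable constant, (\ref{eq:ml}) is the probability density of
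\[
Zd=Ze+ZHL^\dagger b .
\]
We choose $Z$ so that, under $\beta_0$, the two summands have covariances $I$ and $\diag(s_1,\dots,s_{N'})$, with $s_1\ge\dots\ge s_{N'}\ge0$. Set
\[
w_i=\frac{s_i}{1+s_i},\qquad c_{\det}=\frac1{N'}\sum_iw_i^2-\Big(\frac1{N'}\sum_iw_i\Big)^2 .
\]
Our design condition is
\begin{equation}\label{eq:design}
N'\ge cN,\qquad M'\le CN,\qquad c_{\det}\ge c .
\end{equation}
It bounds neither the largest nor the smallest signal-to-noise ratio $s_i$, and it allows $M>N$.

For $p=q=2$, (\ref{eq:model}) is the model of \cite{SF} with penalty matrix $L^{\rm T}L$, and $c_{\det}$ is the quantity so named there. Condition (\ref{eq:design}) makes explicit the orders of magnitude used in their proof. In that case the Fisher information has determinant $(N'/2\bd\ba)^2c_{\det}$, so the lower bounds in (\ref{eq:design}) are necessary for it to be of order $N$.

\subsection{Scale mixtures and natural parameters}\label{sec:mix}

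The local analysis uses only the following structure. Take subspaces $\K\subset\X\subset\R^n$, with no coordinate vanishing identically on $\X$. Partition the indices into a fixed number of blocks $I_1,\dots,I_k$, with exponents $p_1,\dots,p_k\in(1,2]$. Suppose that $x\in\X$ has density proportional to
\begin{equation}\label{eq:block}
\exp\Big[-\sum_{j=1}^k\frac{\beta_j}{\beta_{j0}}\sum_{i\in I_j}\frac{|x_i|^{p_j}}{p_j}\Big],
\qquad\text{where }\dim\X\le CN,\quad n\le N^C,
\end{equation}
and that only the coset $x+\K$ is observed. We call this a \emph{block family}. We write $\F$ for the $\sigma$-field of the observation and $P(d;\beta)$ for its density. For $1<p,q\le2$, $M'\le CN$ and $J\le N^C$, model (\ref{eq:model}) is a block family: take $x=(\beta_{{\rm d}0}^{1/q}e,\ \beta_{{\rm a}0}^{1/p}b)$, $\X=\R^N\times{\rm ran}\,L$, and $\K$ the kernel of $x\mapsto Zd$.

For $p<2$ there is the classical representation \cite{West}
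\begin{equation}\label{eq:mixture}
e^{-|x|^p/p}=\int_\R e^{-\tau x^2/2}\,e^{-\Phi(\omega)}\,d\omega,\qquad \tau=e^\omega ,
\end{equation}
where $e^{-\Phi}$ is the density of the logarithm of a scaled positive stable variable of index $p/2$. The following facts are derived in the supplement.

\begin{lemma}\label{le:stable}
Let $1<p<2$ and $\gamma=p/(2-p)$. Then $\Phi(\omega)=a_0e^{-\gamma\omega}+\Phi_1(\omega)$, where $a_0>0$ and each derivative of $\Phi_1$ of order at least one is bounded. The probability densities $\pi_x(\omega)\propto\exp[-\Phi(\omega)-x^2e^\omega/2]$ satisfy $\Var_{\pi_x}f\le C\int (f')^2\pi_x$, with $C$ independent of $x\in\R$.
\end{lemma}

Attach such a variable $\omega_i$ to each coordinate. For a coordinate with exponent $2$, set $\omega_i=0$ and omit all operations in $\omega_i$ below. Define
\[
y_i=e^{\omega_i/2}x_i,\qquad Y_j=\tfrac12\sum_{i\in I_j}y_i^2,\qquad \kappa_j=(\beta_j/\beta_{j0})^{2/p_j}.
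\]
By (\ref{eq:mixture}), the law (\ref{eq:block}) is the $x$-marginal of the density proportional to
\begin{equation}\label{eq:ext}
\exp\Big[-\sum_j\kappa_jY_j-\sum_i\Phi(\omega_i)\Big]
\end{equation}
with respect to $dx\,d\omega$, where $\Phi$ depends on the block. This is an exponential family with natural parameter $\kappa$. Let $\nu$ be its law at $\beta_0$, that is, at $\kappa=(1,\dots,1)$. It has three properties.
\begin{enumerate}
\item[(a)] Given $x$, the $\omega_i$ are independent with densities $\pi_{x_i}$. Differentiating (\ref{eq:mixture}) twice gives, for a coordinate $x_i\neq0$ with exponent $p$,
\begin{equation}\label{eq:taumom}
\E[\tau_i|x]=|x_i|^{p-2},\qquad \Var[x_i\tau_i|x]=(2-p)|x_i|^{p-2}.
\end{equation}
\item[(b)] Given $\omega$, the vector $y$ is standard Gaussian in the subspace $e^{\omega/2}\X$, where $e^{\omega/2}$ acts diagonally.
\item[(c)] Each moment of $|y_i|$ and of $e^{-\omega_i}$ is bounded uniformly in $i$ and $N$.
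\end{enumerate}
For $y_i$, (c) follows from (b). For $\omega_i$, integrating out $x$ produces the factor $\det^{-1/2}$ of the quadratic form $\sum\tau_lx_l^2$ on $\X$. This determinant is affine in $\tau_i$ with nonnegative coefficients. After division by its value at $\tau_i=1$, it lies between $\min(1,\tau_i)$ and $\max(1,\tau_i)$. Hence $\omega_i$ has density at most $C\max(1,e^{-\omega/2})e^{-\Phi(\omega)}$, and Lemma \ref{le:stable} gives (c).

\section{Efficiency of the hyperparameter MMLE for power costs}

We first expand the log marginal likelihood within distance $O(N^{-1/2})$ of $\beta_0$. We then show that every global maximizer lies in that range.

\subsection{Local analysis}\label{sec:local}

By (\ref{eq:ext}), the local likelihood ratio is governed by the posterior law of $Y=(Y_1,\dots,Y_k)$. We show that this law is asymptotically Gaussian with a nonrandom covariance. For this purpose we sample the posterior by updating $\omega$ and $y$ alternately, as in the half-quadratic method of \cite{GR}. A bounded number of updates reaches equilibrium to any fixed accuracy, and each update preserves a class of functions with small Hessians. That small Hessians lead to Gaussian limits is the principle of \cite{Chat}.

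Fix a block family. Let $\mathsf E_x$, $\mathsf E_\omega$ and $\mathsf E_\F$ be the conditional expectations under $\nu$ given $x$, given $(\omega,\F)$, and given $\F$. The speed of a two-block sampler is determined by a maximal correlation \cite{LWK}. We bound it by combining a Poincar\'e-type inequality with a Cram\'er--Rao argument, as is done for Gaussian channels in \cite{KO}.

\begin{lemma}\label{le:gap}
Let $p_*=\min_jp_j$. For all $f\in L^2(\nu)$,
\begin{equation}\label{eq:gap}
\big(1-\sqrt{2-p_*}\big)\,\E(f-\mathsf E_\F f)^2\le \E(f-\mathsf E_xf)^2+\E(f-\mathsf E_\omega f)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Condition on a coset $x+\K$. Let $h(\omega)$ be bounded, and define $g(x)=\int h\prod_i\pi_{x_i}\,d\omega$ on $\R^n$. Write $p(i)$ for the exponent of coordinate $i$. The function $g$ is $C^1$, with $|\partial_ig|\le2\sup|h|\,|x_i|^{p(i)-1}$ and $\partial_ig=-\Cov[h,x_i\tau_i|x]$ for $x_i\neq0$. The variables $x_i\tau_i$ are independent given $x$. Bessel's inequality and (\ref{eq:taumom}) therefore give
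\[
\sum_i|x_i|^{2-p(i)}(\partial_ig)^2\le(2-p_*)\Var[h|x].
\]

The Brascamp--Lieb inequality \cite{BL} states that $\Var g\le\E[\nabla g^{\rm T}(\nabla^2\Psi)^{-1}\nabla g]$ under a density $e^{-\Psi}$ with $\nabla^2\Psi$ positive definite. The quadratic form on the right equals $\sup_u(2u^{\rm T}\nabla g-u^{\rm T}\nabla^2\Psi u)$. It can only decrease when $u$ is restricted to $\K$, so the same bound holds on the coset. Apply it with $|x|^p/p$ replaced by $(\eta+x^2)^{p/2}/p$, whose second derivative is at least $(p-1)(\eta+x^2)^{p/2-1}$, and let $\eta\downarrow0$. We obtain
\[
\Var[g|\F]\le\frac{2-p_*}{p_*-1}\E\big[\Var[h|x]\,\big|\F\big]
=\frac{2-p_*}{p_*-1}\big(\Var[h|\F]-\Var[g|\F]\big).
\]
Thus $\Var[g|\F]\le(2-p_*)\Var[h|\F]$, and this extends to square-integrable $h$. On the kernel of $\mathsf E_\F$, it says that $\|\mathsf E_x\mathsf E_\omega\|\le\sqrt{2-p_*}$. Two orthogonal projections satisfy $\|\mathsf E_x+\mathsf E_\omega\|\le1+\|\mathsf E_x\mathsf E_\omega\|$, and (\ref{eq:gap}) follows.
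\end{proof}

From now on, functions are written in the coordinates $(y,\omega)$ and are defined for all $y\in\R^n$. The derivative in $\omega_i$ at fixed $x$ is $D_i=\partial_{\omega_i}+\frac12y_i\partial_{y_i}$. Apply (\ref{eq:gap}) with $\K=\X$, and bound its two terms by Lemma \ref{le:stable} and the Gaussian Poincar\'e inequality. This gives
\begin{equation}\label{eq:poinc}
\Var f\le C\,\E\Big[\sum_i(D_if)^2+|\nabla_yf|^2\Big].
\end{equation}
By (b), $\E\sum y_i^4\le3\E\sum y_i^2=3\dim\X$, so in particular
\begin{equation}\label{eq:varY}
\Var Y_j\le CN .
\end{equation}

We next define two diffusions. Both are reversible for $\nu$ and leave the coset $x+\K$ unchanged. In the first, $x$ is fixed and each $\omega_i$ independently follows
\begin{equation}\label{eq:omegadyn}
d\omega_i=-\big[\Phi'(\omega_i)+\tfrac12x_i^2e^{\omega_i}\big]dt+\sqrt2\,dB_i .
\end{equation}
In the second, $\omega$ is fixed and
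\begin{equation}\label{eq:ydyn}
dy=-Qy\,dt+\sqrt2\,Q\,dB,
\end{equation}
where $Q=Q(\omega)$ is the orthogonal projection onto $e^{\omega/2}\K$. Here $B$ is a standard Brownian motion. Denote the two semigroups by $\mathsf P_t$ and $\mathsf R_t$. By Lemma \ref{le:stable} and (b), they converge to $\mathsf E_x$ and $\mathsf E_\omega$, respectively, with spectral gaps at least $c$.

Let $\mathsf E_\F f=0$ and $g=\mathsf R_1f$. The two gaps give
\[
\E(\mathsf P_1g)^2\le\E f^2-c\,\E(f-\mathsf E_\omega f)^2-c\,\E(g-\mathsf E_xg)^2 .
\]
Since $\|f-g\|_{L^2}\le\|f-\mathsf E_\omega f\|_{L^2}$, we also have $\|f-\mathsf E_xf\|_{L^2}\le\|g-\mathsf E_xg\|_{L^2}+\|f-\mathsf E_\omega f\|_{L^2}$. Together with Lemma \ref{le:gap}, these bounds show that for all $f\in L^2(\nu)$ and $m\ge1$,
\begin{equation}\label{eq:contract}
\|(\mathsf P_1\mathsf R_1)^mf-\mathsf E_\F f\|_{L^2}\le(1-c)^m\|f-\mathsf E_\F f\|_{L^2}.
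\end{equation}

We now turn to smoothness. Write $\zeta\prec v_N$ if $\|\zeta\|_{L^r}\le C_{r,\epsilon}N^\epsilon v_N$ for every $r\ge1$ and $\epsilon>0$, uniformly in any further index. This relation is stable under products, conditional expectations, and maxima over $N^C$ variables. Let $\mathcal S$ be the class of smooth functions that are bounded, together with each derivative, by a polynomial in the $|y_i|$ and $e^{-\omega_i}$. The polynomial may depend on $N$ and on the derivative; this class serves only to justify differentiation under expectations. We call $f=f_N\in\mathcal S$ \emph{regular} if $f(-y,\omega)=f(y,\omega)$ and, under $\nu$,
\begin{equation}\label{eq:regular}
|\nabla f|\prec\sqrt N,\qquad|\nabla f|_\infty\prec1,\qquad\|\nabla^2f\|\prec1 .
\end{equation}
By (b), every fixed linear combination of $Y_1,\dots,Y_k$ is regular.

For $v\in\R^n$, put $[v]=\max(|Qv|_\infty,|Q^\perp v|_\infty)$, where $Q^\perp=I-Q$. Every regular $f$ satisfies
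\begin{equation}\label{eq:deloc}
[\nabla_yf]\prec1 .
\end{equation}
Indeed, let $u$ be a row of $Q$ or $Q^\perp$. Given $\omega$, the variable $u\cdot\nabla_yf$ is an odd function of the Gaussian vector $y$. It therefore has mean zero, and its gradient has norm at most $\|\nabla^2f\|$. Now use the Gaussian inequality $\E|F-\E F|^r\le C_r\E|\nabla F|^r$ \cite{Pisier}, integrate over $\omega$, and take the maximum over the rows. This treatment of odd functions under a Gaussian mixture follows \cite{BK}. It is the reason no delocalization assumption on $H$ or $L$ is needed.

\begin{lemma}\label{le:reg}
If $f$ is regular, then $\mathsf P_tf$ and $\mathsf R_tf$ are regular, uniformly in $t\in[0,1]$.
\end{lemma}

\begin{proof}
Each semigroup averages $f\circ\Theta$ over a random map $\Theta$, and $\Theta(y,\omega)$ has law $\nu$ when $(y,\omega)$ does. Thus (\ref{eq:regular}) and (\ref{eq:deloc}) hold at the point $\Theta(y,\omega)$. Both semigroups commute with $y\mapsto-y$. By Jensen's inequality, it suffices to bound
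\begin{equation}\label{eq:chain}
\begin{aligned}
\nabla(f\circ\Theta)&=(\partial\Theta)^{\rm T}\nabla f(\Theta),\\
\nabla^2(f\circ\Theta)&=(\partial\Theta)^{\rm T}\nabla^2f(\Theta)\,\partial\Theta+\sum_l\partial_lf(\Theta)\nabla^2\Theta_l .
\end{aligned}
\end{equation}

\emph{The semigroup $\mathsf P_t$.} Here $\Theta$ acts on each pair $(y_i,\omega_i)$ separately. Dropping the index, it sends $(y,\omega)$ to $(ye^{\delta_t/2},\omega+\delta_t)$, where $\delta_0=0$ and
\[
d\delta_t=A(\delta_t;y,\omega)\,dt+\sqrt2\,dB_t,\qquad A(\delta;y,\omega)=-\Phi'(\omega+\delta)-\tfrac12y^2e^\delta .
\]
By Lemma \ref{le:stable}, the drift in (\ref{eq:omegadyn}) is at most $C$ where $\omega\ge0$, and it is nonnegative where $e^{-\omega}\ge C(1+x^2)$. Let $B^*=\max_{t\le1}|B_t|$. Considering the last entrance into each of these regions, we find for $t\le1$
\[
\omega+\delta_t\le\max(\omega,0)+C+3B^*,\qquad e^{-\omega-\delta_t}\le C(1+x^2+e^{-\omega})e^{3B^*}.
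\]
Since $x^2=y^2e^{-\omega}$, both $e^{\delta_t}$ and $e^{-\omega-\delta_t}$ are bounded by a fixed power of $\Xi=(2+|y|+e^{-\omega})e^{B^*}$. So is each partial derivative of $A$ along the path. Moreover $\partial_\delta A\le C$.

Each derivative of $\delta_t$ in $(y,\omega)$ solves a linear ordinary differential equation with coefficient $\partial_\delta A$. Its forcing is a polynomial in derivatives of $A$ and lower derivatives of $\delta_t$. By Gronwall's inequality and induction, each derivative of the map is bounded by a power of $\Xi$. Hence $\mathsf P_tf\in\mathcal S$.

By (c), $\max_i\Xi_i\prec1$. The matrix $\partial\Theta$ and the last sum in (\ref{eq:chain}) are block diagonal, with blocks of size at most two and entries $\prec1$. This gives (\ref{eq:regular}).

\emph{The semigroup $\mathsf R_t$.} Here $\Theta(y,\omega)=(y+Qv,\omega)$, where $v=-(1-e^{-t})y+\sqrt{1-e^{-2t}}\,\xi$ and $\xi$ is an independent standard Gaussian vector. The derivative of $Q$ in a direction $u$ of the $\omega$-space is
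\begin{equation}\label{eq:dQ}
\partial_uQ=\tfrac12\big(Q^\perp\diag(u)\,Q+Q\diag(u)\,Q^\perp\big).
\end{equation}
Thus $Q$ has bounded derivatives of every order, and $\mathsf R_tf\in\mathcal S$. Differentiating again, $\partial_u^2Q$ is a fixed linear combination of products $Q_1\diag(u)Q_2\diag(u)Q_3$ with each $Q_l\in\{Q,Q^\perp\}$. For any vectors $v,z$ it follows that
\[
|(\partial_uQ)v|\le|u|\,[v],\qquad|z^{\rm T}(\partial_{\omega_i}Q)v|\le[z][v],\qquad|z^{\rm T}(\partial^2_uQ)v|\le C|u|^2[z][v].
\]
Take $z=\nabla_yf(\Theta)$. Then $\|\partial\Theta\|\le C(1+[v])$. The entries of $\nabla(f\circ\Theta)$ are at most $|\nabla f(\Theta)|_\infty+[z](1+[v])$. The last sum in (\ref{eq:chain}) has zero $yy$-block, a $y\omega$-block of norm at most $[z]$, and an $\omega\omega$-block of norm at most $C[z][v]$.

Finally, $[z]\prec1$ by (\ref{eq:deloc}). Also $[v]\prec1$, because given $\omega$ the vector $v$ is centered Gaussian with covariance at most $2I$. This gives (\ref{eq:regular}).
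\end{proof}

Lemma \ref{le:reg} and the contraction (\ref{eq:contract}) yield the posterior central limit theorem.

\begin{lemma}\label{le:clt}
Let $f$ be regular with $\Var f\le CN$, and put $G=(f-\mathsf E_\F f)/\sqrt N$. Then
\[
\E\big|\E[e^{{\rm i}G}|\F]-e^{-\E G^2/2}\big|\to0 .
\]
\end{lemma}

\begin{proof}
Fix $m$. Start $X_t=(y_t,\omega_t)$ from $\nu$, and run (\ref{eq:omegadyn}) and (\ref{eq:ydyn}) alternately, each for unit time, until time $2m$. Define $f_t$ by $f_t(X_t)=\E[f(X_{2m})|X_t]$, that is, by applying the corresponding semigroups to $f$. Then $f_0=(\mathsf P_1\mathsf R_1)^mf$, and by Lemma \ref{le:reg} the $f_t$ are regular uniformly in $t$.

By It\^o's formula, $\mathcal M_t=[f_t(X_t)-f_0(X_0)]/\sqrt N$ is a continuous martingale with quadratic variation $\int_0^t\Gamma_s\,ds$, where $\Gamma_t=2N^{-1}|g_t(X_t)|^2$. The vector field $g_t$ is $(D_if_t)_i$ during an $\omega$-update and $Q\nabla_yf_t$ during a $y$-update.

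In both cases $|g_t|\prec\sqrt N$ and $\|\partial g_t\|\prec1$. In the first case this follows from (\ref{eq:regular}) and $|y|_\infty\prec1$. In the second it follows from (\ref{eq:regular}), (\ref{eq:deloc}) and (\ref{eq:dQ}). Hence $|\nabla|g_t|^2|\prec\sqrt N$, and (\ref{eq:poinc}) gives $\sup_t\Var\Gamma_t\le C_{m,\epsilon}N^{-1+\epsilon}$.

The function $\phi(t)=\E[e^{{\rm i}\mathcal M_t}|\F]$ satisfies
\[
\phi'(t)=-\tfrac12(\E\Gamma_t)\,\phi(t)-\tfrac12\E\big[e^{{\rm i}\mathcal M_t}(\Gamma_t-\E\Gamma_t)\big|\F\big].
\]
Since $\E\Gamma_t\ge0$ and $\int_0^{2m}\E\Gamma_t\,dt=\E\mathcal M_{2m}^2$, we obtain
\[
\E\big|\phi(2m)-e^{-\E\mathcal M_{2m}^2/2}\big|\le\tfrac12\int_0^{2m}(\Var\Gamma_t)^{1/2}dt\to0 .
\]
The process is stationary and keeps the observed coset fixed. By (\ref{eq:contract}), $\|G(X_{2m})-\mathcal M_{2m}\|_{L^2}\le C(1-c)^m$ uniformly in $N$. Let $N\to\infty$ and then $m\to\infty$.
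\end{proof}

Define the normalized score and the Fisher information per datum by
\[
\Delta_N=N^{-1/2}\,\partial_\beta\ln P(d;\beta_0),\qquad\I_N=\Cov\Delta_N .
\]

\begin{theorem}[Local asymptotic normality for every design]\label{th:lan}
For every sequence of block families, $\I_N$ is bounded and
\begin{equation}\label{eq:lan}
\ln\frac{P(d;\beta_0+h/\sqrt N)}{P(d;\beta_0)}=h^{\rm T}\Delta_N-\tfrac12h^{\rm T}\I_Nh+\varepsilon_N(h).
\end{equation}
For each $R$, $\E\sup_{|h|\le R}|\varepsilon_N(h)|\to0$, and the first two derivatives of $\varepsilon_N$ tend to zero in probability uniformly on $|h|\le R$. Along any subsequence on which $\I_N\to\I$, the score $\Delta_N$ converges in law to $\mathcal N(0,\I)$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:lan}]
We first use the parameter $\kappa=(1,\dots,1)+h/\sqrt N$. Put
\[
S=\frac{Y-\E Y}{\sqrt N},\qquad \hat S=\E[S|\F],\qquad m_N(z)=\E\big[e^{z^{\rm T}(S-\hat S)}\big|\F\big]\quad(z\in\mathbb C^k).
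\]
By (\ref{eq:ext}), the log likelihood ratio of the observation is exactly
\begin{equation}\label{eq:exact}
-h^{\rm T}\hat S+\ln m_N(-h)-\ln\E e^{-h^{\rm T}S}.
\end{equation}
Its gradient at $h=0$ is $-\hat S$.

A change of $\kappa$ amounts to rescaling the coordinates, and hence to a change of $\X$. So (\ref{eq:varY}) holds uniformly for $\kappa\in[1/2,3/2]^k$. The Hessian of the log partition function is the covariance of $Y$, and therefore $\ln\E e^{h^{\rm T}S}\le C|h|^2$ for $|h|\le\sqrt N/2$. By the inequalities of Jensen and Cauchy--Schwarz, for large $N$,
\begin{equation}\label{eq:mbound}
\E\sup_{|z|\le2R}|m_N(z)|\le C_R .
\end{equation}

It suffices to argue along subsequences on which $\Cov S\to\Sigma$ and $\Cov(S-\hat S)\to\Sigma'$. Lemma \ref{le:clt} gives $m_N({\rm i}t)\to e^{-t^{\rm T}\Sigma't/2}$ in probability for each $t\in\R^k$. By Montel's theorem and the identity theorem, a holomorphic function with a given bound on $|z|<2R$ is uniformly small on $|z|\le R$ once it is small enough at a suitable finite set of points ${\rm i}t$. With (\ref{eq:mbound}), this shows that $m_N(z)\to e^{z^{\rm T}\Sigma'z/2}$ in probability, locally uniformly and hence with all derivatives. The same argument with $\K=\X$ gives $\E e^{z^{\rm T}S}\to e^{z^{\rm T}\Sigma z/2}$.

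Since $\Cov\hat S\to\Sigma-\Sigma'$, substitution in (\ref{eq:exact}) gives the expansion, with a remainder that tends to zero in probability together with its derivatives. For real $h$ we have $\ln m_N(-h)\ge0$. Thus (\ref{eq:mbound}) makes the supremum of the remainder uniformly integrable, and it also tends to zero in mean. The identity $\E e^{{\rm i}t^{\rm T}S}=\E[e^{{\rm i}t^{\rm T}\hat S}m_N({\rm i}t)]$ shows that $\hat S$ converges in law to $\mathcal N(0,\Sigma-\Sigma')$.

Finally, $\beta=\beta_0+h/\sqrt N$ corresponds to $\sqrt N(\kappa_j-1)=2h_j/(p_j\beta_{j0})+O(N^{-1/2})$, locally uniformly in $h$ with two derivatives. The statement in terms of $\beta$ follows.
\end{proof}

Taking expectations in (\ref{eq:lan}) gives the local form of the Kullback--Leibler divergence. Uniformly for bounded $h$,
\begin{equation}\label{eq:KL}
{\rm KL}(\beta):=\E\ln\frac{P(d;\beta_0)}{P(d;\beta)}=\tfrac12h^{\rm T}\I_Nh+o(1),\qquad\beta=\beta_0+h/\sqrt N .
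\end{equation}

\subsection{Global analysis and the main theorem}\label{sec:global}

We return to model (\ref{eq:model}) with any $p,q\ge1$ and any $J$, and assume (\ref{eq:design}). The marginal likelihood may have several modes. We exclude distant ones by constructing an event that is likely under $\beta_0$ and unlikely under every distant $\beta$. This is the classical testing approach to rates; the use of a tractable statistic to control an intractable likelihood also appears in \cite{J13}.

Put $\sigma=(\bd/\beta_{{\rm d}0})^{-1/q}$, $\rho=(\ba/\beta_{{\rm a}0})^{-1/p}$ and $\theta=(\ln\sigma,\ln\rho)$. By homogeneity, $Zd$ is distributed as $\sigma X_{\rm d}+\rho X_{\rm a}$. Here $X_{\rm d}$ and $X_{\rm a}$ are independent, centered and log-concave, with covariances $I$ and $\diag(s_i)$. Write $P_\theta$ or $P_{\sigma,\rho}$ for this law and for its density. We also use the boundary laws $P_{\sigma,0}$ and, when $s_{N'}>0$, $P_{0,\rho}$. Three estimates are needed.

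The first reduces the problem to the grid $\mathcal G=N^{-1/2}\mathbb Z^2$ in the $\theta$-plane. The integral in (\ref{eq:ml}) is log-convex in $\beta$. A cell of $\mathcal G$ is a rectangle in $\beta$ whose sides have relative length $O(N^{-1/2})$. On it, $(N/q)\ln\bd+(M'/p)\ln\ba$ differs from an affine function by at most $C$. Hence, for all data,
\begin{equation}\label{eq:bracket}
P_\theta\le C\max\{P_{\theta'}:\ \theta'\text{ is a vertex of the cell containing }\theta\}.
\end{equation}

The second is a bound for a moment estimator. The thin-shell theorem \cite{KL} states that $\Var|X|^2\le Cm$ for every isotropic log-concave $X\in\R^m$. For quadratic polynomials in a log-concave vector, the $L^r$ norm is at most $C_r$ times the $L^2$ norm \cite{CW}. Projections of isotropic log-concave vectors are isotropic and log-concave. A symmetric matrix of norm at most one is a difference of two convex combinations of orthogonal projections. After whitening, these facts give, for centered log-concave $z\in\R^m$ and symmetric $A$,
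\begin{equation}\label{eq:quad}
\|z^{\rm T}Az-\E z^{\rm T}Az\|_{L^r}\le C_r\sqrt m\,\|A\|\,\|\Cov z\| .
\end{equation}
Let $z_i=(Zd)_i/\sqrt{1+s_i}$. Under $P_{\sigma,\rho}$ these variables are uncorrelated, with variances
\[
v_i^2=\sigma^2(1-w_i)+\rho^2w_i .
\]
Let $T\in\R^2$ be the least squares coefficient of $z_i^2$ on $(1-w_i,w_i)$. The normalized Gram matrix of this regression has determinant $c_{\det}$, so the weights of the $z_i^2$ in $T$ are $O(1/N)$. The estimator is unbiased, and (\ref{eq:quad}) yields
\begin{equation}\label{eq:T}
\|T-(\sigma^2,\rho^2)\|_{L^8(P_{\sigma,\rho})}\le C\max(\sigma^2,\rho^2)/\sqrt N .
\end{equation}

The third compares a law with its boundary law:
\begin{equation}\label{eq:TV}
\|P_{\sigma,\rho}-P_{\sigma,0}\|_{L^1}\le CN^3\frac{\rho\sqrt{s_1}}{\sigma},\qquad
\|P_{\sigma,\rho}-P_{0,\rho}\|_{L^1}\le CN^3\frac{\sigma}{\rho\sqrt{s_{N'}}}.
\end{equation}
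To prove the second inequality, note that $\beta_{{\rm a}0}\|b\|_p^p/p$ has the gamma law of shape $M'/p$. By H\"older's inequality, translating $b$ by $u\in{\rm ran}\,L$ changes its density in $L^1$ by at most
\[
\beta_{{\rm a}0}\|u\|_p\,\E\|b\|_p^{p-1}\le CN\|u\|_p .
\]
Given $g\in\R^{N'}$, the choice $u=\E[b\,X_{\rm a}^{\rm T}\diag(s_i)^{-1}g]$ translates $X_{\rm a}=ZHL^\dagger b$ by $g$. By Cauchy--Schwarz, $\|u\|_p\le CN|\diag(s_i)^{-1/2}g|$. Now take $g=(\sigma/\rho)X_{\rm d}$ and average. The first inequality follows in the same way with $e$ in place of $b$.

\begin{theorem}[Root-$N$ consistency of the global MMLE]\label{th:rate}
Let $p,q\ge1$ and assume (\ref{eq:design}). With probability tending to one, $P(d;\beta)$ attains its maximum on $(0,\infty)^2$. Every choice of maximizer satisfies $\hat\beta-\beta_0=O_p(N^{-1/2})$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:rate}]
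Fix $R\ge1$, let $N$ be large, and define
\[
\T=\big\{|T-(1,1)|\le R/\sqrt N\big\}\cap\big\{N^{-1}\le|z_i|\le N\text{ for }i=1,N'\big\}.
\]
A log-concave density on $\R$ with variance $v^2$ is bounded by $1/v$. With (\ref{eq:T}), this gives $P_0(\T^c)\le CR^{-2}+CN^{-1}$.

The distance from $(\sigma^2,\rho^2)$ to $(1,1)$ is at least $c\max(1,\sigma^2,\rho^2)\min(1,|\theta|)$. By (\ref{eq:T}) and Markov's inequality, there is a constant $C_1$ such that
\begin{equation}\label{eq:near}
P_\theta(\T)\le C\big(\sqrt N\min(1,|\theta|)\big)^{-8}\qquad\text{for }|\theta|\ge C_1R/\sqrt N .
\end{equation}
The bound $CN^{-4}$ holds for the boundary laws as well. There are $O(N^3)$ grid points with $|\theta|_\infty\le N$. The sum of (\ref{eq:near}) over those with $|\theta|\ge C_1R/\sqrt N$ is therefore at most $CR^{-6}+CN^{-1}$.

For the remaining points we use the second part of $\T$, which gives
\begin{equation}\label{eq:far}
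P_{\sigma,\rho}(\T)\le2N\min(v_i,1/v_i)\qquad(i=1,N').
\end{equation}
Since $c_{\det}\ge c$, we have $w_1\ge c$ and $1-w_{N'}\ge c$. Thus $\max(v_1,v_{N'})$ is comparable to $\mu=\max(\sigma,\rho)$, and $P_{\sigma,\rho}(\T)\le CNe^{-|\ln\mu|}$. Combine this with the bound $CN^{-4}$, used for $|\ln\mu|\le N$. The probabilities of $\T$ under all boundary laws with $\ln\mu\in N^{-1/2}\mathbb Z$ then have sum $o(1)$.

Now let $\theta\in\mathcal G$ with $t=|\theta|_\infty>N$. We claim that either $P_\theta(\T)\le CNe^{-t/4}$, or $P_\theta$ is within $CN^3e^{-t/4}$ in $L^1$ of one of those boundary laws. If $|\ln\mu|\ge t/4$, the first alternative holds. Otherwise $\min(\sigma,\rho)=e^{-t}$, and there are two cases.
\begin{itemize}
\item Suppose $\rho=e^{-t}$. If $s_1\ge e^t$, then $v_1^2\le2e^{-t/2}$ and (\ref{eq:far}) applies. If not, then $\rho\sqrt{s_1}/\sigma\le e^{-t/4}$ and (\ref{eq:TV}) applies.
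\item Suppose $\sigma=e^{-t}$. If $s_{N'}\le e^{-t}$, then $v_{N'}^2\le2e^{-t/2}$ and (\ref{eq:far}) applies. If not, then $\sigma/(\rho\sqrt{s_{N'}})\le e^{-t/4}$ and (\ref{eq:TV}) applies.
\end{itemize}
This proves the claim. The supremum of $P_\theta$ over these grid points is at most the sum of the densities of the first kind, of the boundary densities, and of the absolute differences from boundary densities. The sum of $N^3e^{-t/4}$ over these grid points is $o(1)$. Using (\ref{eq:bracket}), we conclude that
\[
\int_\T P^*\le CR^{-6}+o(1),\qquad P^*=\sup\{P_\theta:|\theta|\ge(C_1R+2)/\sqrt N\}.
\]
Hence
\[
\Prob[P^*\ge P_0]\le P_0(\T^c)+\int_\T P^*\le CR^{-2}+o(1).
\]
When $P^*<P_0$, the continuous likelihood attains its maximum, and all maximizers satisfy $|\theta|<(C_1R+2)/\sqrt N$. Since $R$ is arbitrary, the theorem follows.
\end{proof}

The local and global analyses together give the main result.

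\begin{theorem}[Asymptotic normality and efficiency of the MMLE]\label{th:main}
Consider model (\ref{eq:model}) with $1<p,q\le2$ and $J\le N^C$, and assume (\ref{eq:design}). Then $cI\preceq\I_N\preceq CI$, and $\xi_N=\I_N^{-1/2}\Delta_N$ converges in law to $\mathcal N(0,I_2)$. The global MMLE has the following properties.
\begin{enumerate}
\item[(i)] $(N\I_N)^{1/2}(\hat\beta-\beta_0)=\xi_N+o_p(1)$.
\item[(ii)] $-N^{-1}\partial_\beta^2\ln P(d;\hat\beta)=\I_N+o_p(1)$.
\item[(iii)] Both $2\ln[P(d;\hat\beta)/P(d;\beta_0)]$ and $2\,{\rm KL}(\hat\beta)$ equal $|\xi_N|^2+o_p(1)$, and so converge in law to $\chi_2^2$.
\item[(iv)] Let a hyperprior have a bounded continuous probability density $\varpi$ with $\varpi(\beta_0)>0$. Then the total variation distance between the posterior of $\beta$ and $\mathcal N(\hat\beta,(N\I_N)^{-1})$ tends to zero in probability.
\end{enumerate}
\end{theorem}

In a locally asymptotically normal family, expansion (i) characterizes the efficient estimators of the H\'ajek--Le Cam theory \cite[Chapter 8]{vdV}. By (ii), confidence regions can be computed from the observed information.

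\begin{proof}[Proof of Theorem \ref{th:main}]
Suppose that $u_N^{\rm T}\I_Nu_N\to0$ along a subsequence, for unit vectors $u_N$. By (\ref{eq:KL}) and Pinsker's inequality, the total variation distance between the laws at $\beta_0$ and $\beta_0+R'u_N/\sqrt N$ tends to zero for every fixed $R'$. For $R$ and then $R'$ large, however, $\T$ has probability above $3/4$ under the first law and below $1/4$ under the second, by (\ref{eq:near}). Hence $\I_N\succeq cI$. Theorem \ref{th:lan} now gives the upper bound and the limit of $\xi_N$.

By Theorem \ref{th:rate}, $\hat h=\sqrt N(\hat\beta-\beta_0)$ is tight, and so is $h^*=\I_N^{-1}\Delta_N$. Comparing (\ref{eq:lan}) at these two points gives $(\hat h-h^*)^{\rm T}\I_N(\hat h-h^*)\le o_p(1)$, which is (i). Statement (ii) follows by differentiating (\ref{eq:lan}) twice. Statement (iii) follows by substituting $\hat h$ in (\ref{eq:lan}) and (\ref{eq:KL}).

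For (iv), the unnormalized posterior density of $h$ is $\varpi(\beta_0+h/\sqrt N)$ times the likelihood ratio. On $|h|\le R'$ it equals $(1+o_p(1))\varpi(\beta_0)\exp(h^{\rm T}\Delta_N-h^{\rm T}\I_Nh/2)$ uniformly. For $R'\ge CR$, the expectation on $\T$ of its integral over $|h|>R'$ is
\[
N\int_{\sqrt N|\beta-\beta_0|>R'}P_{\theta(\beta)}(\T)\,\varpi(\beta)\,d\beta\le C(R')^{-6}+CN^{-3},
\]
by (\ref{eq:near}). Letting $N$, $R'$ and $R$ tend to infinity in that order, and using (i), proves (iv).
\end{proof}

\section{Scope of the argument and generalization}

We first check the design condition for Markov random fields (\S\ref{sec:mrf}). We then isolate the part of the global analysis that holds in every Gibbs model (\S\ref{sec:gibbs}), and extend the efficiency to several hyperparameters (\S\ref{sec:multi}).

\subsection{The design condition on graphs of bounded degree}\label{sec:mrf}

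The numbers $s_i$ involve the prior covariance, which is not explicit when $p\neq2$. They can nevertheless be compared with the numbers $\bar s_i$ of the Gaussian model with the same $H$ and $L$.

Let $L$ be the edge difference operator of a graph of bounded degree, and let $1<p\le2$. Apply \S\ref{sec:mix} to $x=\beta_{{\rm a}0}^{1/p}La$. Let $\Pi$ be the projection onto ${\rm ran}\,L$ and put $\tau=\diag(\tau_i)$. Operator convexity of the inverse gives
\[
(\Pi\,\E[\tau]\,\Pi)^\dagger\preceq\Cov x=\E(\Pi\tau\Pi)^\dagger\preceq\Pi\,\E[\tau^{-1}]\,\Pi .
\]
By (c), the right side is at most $C\Pi$. For the left side, let $u$ be the image under $L$ of the indicator of one endpoint of edge $i$. The derivative of the density of $x$ along $u$ has $L^1$ norm at most $\sum_l|u_l|\E|x_l|^{p-1}\le C$. Since $|u_i|=1$, the density of $x_i$ is bounded by $C$. Thus $\E\tau_i=\E|x_i|^{p-2}\le C$, and $c\Pi\preceq\Cov x\preceq C\Pi$. The min-max principle now gives $c\bar s_i\le s_i\le C\bar s_i$.

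Suppose that the empirical distribution of the $\bar s_i$ converges on $[0,\infty]$ to a law that is not a point mass and whose support contains $0$ or $\infty$. Then two positive fractions of the $w_i$ stay a fixed distance apart, so $c_{\det}\ge c$.

\begin{example}
Take a discrete torus of fixed dimension $D$ and growing even side length, and let $H$ record the field at the sites whose coordinates are all even. Then $M=2^DN$ and $N'=N-1$. Up to a constant factor, the $\bar s_i$ are sums of reciprocal Laplacian eigenvalues over aliased frequencies. They sample a function that is continuous away from frequency zero and diverges there. Hence (\ref{eq:design}) holds, and Theorem \ref{th:main} applies to this underdetermined problem for all $p,q\in(1,2]$.
\end{example}

\subsection{Root-$N$ consistency for general Gibbs models}\label{sec:gibbs}

On a compact hyperparameter set, the global analysis needs neither linearity nor convexity. Let the joint density of $(d,a)$ be $\exp[-\beta^{\rm T}\mathcal E(d,a)+F(\beta)]$, with $\beta$ in a fixed compact box $\mathcal B\subset\R^k$.

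\begin{theorem}[The MMLE attains the root-$N$ rate of a preliminary estimator]\label{th:gibbs}
Suppose that $\Var_\beta\mathcal E_j\le CN$ on $\mathcal B$ for each $j$. Suppose also that, for some estimator $T(d)$ and some $r>k$,
\begin{equation}\label{eq:pilot}
\sup_{\beta\in\mathcal B}\E_\beta\big|\sqrt N(T-\beta)\big|^r\le C .
\end{equation}
Then the MMLE over $\mathcal B$ satisfies $\Prob[\sqrt N|\hat\beta-\beta_0|>R]\le CR^{k-r}$ for all $R\ge1$ and $\beta_0\in\mathcal B$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:gibbs}]
Divide $\mathcal B$ into equal cells with sides of order $N^{-1/2}$. The function $\ln P(d;\beta)-F(\beta)$ is convex, and $\|\partial^2F\|\le CN$. Hence (\ref{eq:bracket}) holds on these cells. Let $\T=\{\sqrt N|T-\beta_0|\le R/4\}$, so that $\Prob[\T^c]\le CR^{-r}$.

We may assume that $R$ is large. Every vertex $\beta$ of a cell that meets $\{\sqrt N|\beta'-\beta_0|>R\}$ then has $\sqrt N|\beta-\beta_0|\ge R/2$. Under such a $\beta$, the event $\T$ has probability at most $C(\sqrt N|\beta-\beta_0|)^{-r}$. These bounds have sum at most $CR^{k-r}$, and we conclude as in Theorem \ref{th:rate}.
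\end{proof}

\subsection{Efficiency with several data sets and penalties}\label{sec:multi}

Consider data sets with costs $\|d_j-H_ja\|_{p_j}^{p_j}/p_j$ and penalties $\|L_ja\|_{p_j}^{p_j}/p_j$. There are $k$ costs in total, each with its own hyperparameter and an exponent in $(1,2]$. Assume well-posedness, $M\le CN$, and at most $N^C$ penalty rows. Stacking the residuals and the vectors $L_ja$ gives a block family, so Theorem \ref{th:lan} applies with no further condition.

\begin{theorem}[Efficiency for $k$ hyperparameters]\label{th:multi}
In this model, let $\beta_0$ be interior to a compact box $\mathcal B\subset(0,\infty)^k$,  and suppose that (\ref{eq:pilot}) holds for some estimator and some $r>k$. Then $cI\preceq\I_N\preceq CI$, and the MMLE over $\mathcal B$ satisfies (i)--(iii) of Theorem \ref{th:main} with limits $\mathcal N(0,I_k)$ and $\chi_k^2$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:multi}]
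By (\ref{eq:taumom}), the $j$th cost is a constant multiple of $\E[Y_j|x]$. Applying (\ref{eq:varY}) at each point of $\mathcal B$ shows that its variance is at most $CN$ there. Theorem \ref{th:gibbs} therefore gives the root-$N$ rate. The first two paragraphs of the proof of Theorem \ref{th:main} now apply, with $\T=\{\sqrt N|T-\beta_0|\le R\}$.
\end{proof}

For example, with several data sets and one penalty, the contrasts $z$ have covariance $\sum_j\sigma_j^2\Sigma_j$, where $\sigma_j=(\beta_j/\beta_{j0})^{-1/p_j}$. Normalize them so that $\sum_j\Sigma_j=I$, and suppose that the matrix $(N^{-1}{\rm Tr}\,\Sigma_j\Sigma_l)_{j,l}$ is at least $cI$. The equations $\sum_l{\rm Tr}(\Sigma_j\Sigma_l)T_l=z^{\rm T}\Sigma_jz$ then define unbiased estimates of the $\sigma_l^2$. By (\ref{eq:quad}), their errors are $O(N^{-1/2})$ in every $L^r$. Clipping them to the range allowed by $\mathcal B$ and converting to $\beta$ gives (\ref{eq:pilot}).

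\section{Discussion and concluding remarks}

The consistency theorem of \cite{SF} has been extended in both its model and its conclusion. The noise and the prior may be non-Gaussian, and the prior may be dependent without any decay of correlations. Consistency is replaced by a root-$N$ rate and, for exponents in $(1,2]$, by an efficient normal limit.

Theorem \ref{th:main}(iii) also sharpens the model-selection statement of \cite{SF} in the well-specified case. The predictive Kullback--Leibler loss of the MMLE stays bounded in probability. Its sum with the gain in fitted log likelihood has a limit law of mean $2$, or $k$ in Theorem \ref{th:multi}, which agrees with the hyperparameter count in Akaike's Bayesian information criterion \cite{Akaike}. Part (iv) quantifies the spread of the hyperposterior that the empirical Bayes method neglects.

Some limits remain. If an exponent equals $1$ or exceeds $2$, we have proved the rate but not the limit law: the constant in Lemma \ref{le:gap} vanishes at exponent $1$, and the mixture (\ref{eq:mixture}) does not exist above $2$. The local analysis also requires that the data come from the model, since the sampler must start in equilibrium. A limit theory for total variation priors and for misspecified models is left open.

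\section*{Supplement: Derivation of Lemma \ref{le:stable}}

Put $\alpha=p/2$, so that $\gamma=\alpha/(1-\alpha)$. We use two standard facts on the positive stable law of $\tau$ \cite{Kanter,Zol}. First,
\[
\Prob[\tau\le t]=\int_0^1\exp[-a(u)t^{-\gamma}]\,du ,
\]
where $a$ is an increasing function with $a_0=a(0+)>0$. Second, its density is asymptotic to a positive multiple of $t^{-1-\alpha}$ as $t\to\infty$, and of $t^{-1-\gamma/2}\exp(-a_0t^{-\gamma})$ as $t\to0$.

With $\lambda=e^{-\gamma\omega}$, the first fact gives
\[
e^{-\Phi(\omega)}=\gamma\lambda e^{-a_0\lambda}m(\lambda),\qquad m(\lambda)=\int_0^1a(u)e^{-\lambda(a(u)-a_0)}du .
\]
By the second, $m(\lambda)$ is comparable to $\lambda^{-\alpha}$ for $\lambda\le1$ and to $\lambda^{-1/2}$ for $\lambda\ge1$. In particular $m(\lambda/2)\le Cm(\lambda)$. Since $s^le^{-s}\le C_le^{-s/2}$ for $s\ge0$,
\[
\lambda^l|m^{(l)}(\lambda)|\le C_l\,m(\lambda/2)\le C_l'\,m(\lambda).
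\]
As $\partial_\omega=-\gamma\lambda\partial_\lambda$, each derivative of $\Phi_1=-\ln[\gamma\lambda m(\lambda)]$ in $\omega$ is bounded. This proves the first assertion.

The same comparison gives $\Phi=a_0e^{-\gamma\omega}+\gamma\omega/2+O(1)$ for $\omega\le0$ and $\Phi=\alpha\omega+O(1)$ for $\omega\ge0$. We can therefore choose a $C^2$ function $\tilde\Phi$ such that $\Phi-\tilde\Phi$ is bounded, $\tilde\Phi''>0$ everywhere, and $\tilde\Phi=a_0e^{-\gamma\omega}+\gamma\omega/2$ near $-\infty$. Let $\omega_*$ be its minimizer. Then $\tilde\Phi''\ge c$ on $(-\infty,\omega_*+1]$.

For every $x$, the convex function $\tilde\Phi+x^2e^\omega/2$ has its minimizer in $(-\infty,\omega_*]$. Its slope therefore has absolute value at least $c$ at distance at least one from that minimizer. The corresponding log-concave law thus has variance at most $C$, uniformly in $x$. The Poincar\'e constant of a log-concave law on $\R$ is at most $12$ times its variance \cite{Bob}. A bounded change of the potential changes the Poincar\'e constant by a bounded factor \cite{HS}. This proves the second assertion. \qed

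\end{document}
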